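# RECOVERY OF SPARSE REPRESENTATIONS AS A FUNCTION OF THE EXPONENT OF THE CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse representation can be sought by minimizing the $\ell_1$ norm under a bound on the $\ell_p$ norm of the reconstruction error. When the bound is small, success is governed by a condition due to Fuchs. We fix the dictionary and the signal and ask for which $1<p<\infty$ this condition holds. The sets of exponents so obtained are exactly the finite unions of open intervals. Any such set that contains 2 occurs for a one-atom signal in a normalized dictionary with arbitrarily small coherence and sufficiently many rows. The number of intervals can be exponential in the number of rows, and deciding whether any exponent works is NP-hard, even for nearly orthonormal columns. The reason is that $\ell_p$ regression can perform arithmetic on its own exponent. On a compact range of exponents, these last two phenomena require very small margins or poor conditioning.

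## 1. INTRODUCTION

Let $A$ be an $(n,m)$-matrix with columns $a_j$ and let $b=Ax_o$, where $x_o$ has $k\ge1$ non-zero entries. We write $\bar A$ for the corresponding columns, assumed independent, $\bar{\bar A}$ for the others, and $s$ for the vector of the $k$ signs. Fuchs [1] studied the programs

$$\min_x\|x\|_1\quad\text{subject to}\quad\|Ax-b\|_p\le\rho. \tag{Opt$_p$}$$

Such a program *recovers* $x_o$ if, for all small $\rho>0$, its optimum has the support and the signs of $x_o$. This noise-free question describes the limit of a large signal to noise ratio. For $1<p<\infty$ and $1/p+1/q=1$, put

$$d^p=\arg\min\{\|d\|_q:\ \bar A^Td=s\},\qquad \varphi(p)=\|\bar{\bar A}^Td^p\|_\infty. \tag{1}$$

Theorem 2 of [1] states that $\varphi(p)<1$ implies recovery, and Lemma 1 below shows that $\varphi(p)>1$ excludes it. The paper [1] goes on to compare $p=1,2,\infty$ on an example and observes that the outcome depends on $p$.

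We ask what this dependence can be. Our object is the set

$$E=\{p\in(1,\infty):\ \varphi(p)<1\}.$$

Is it an interval, so that two good exponents certify those between them? Can one at least find a good exponent when there is one? Only one real parameter is involved, and each value of it is tested by solving a smooth convex program. The answers are nevertheless negative.

- The possible sets $E$ are exactly the finite unions of open intervals, and there are at most $m\,2^{O(n^2)}$ intervals (Theorems 1 and 2).
- With $n=3k-1$ rows there can be $2^{k-2}$ intervals, the columns being normalized and of coherence about $1/k$ (Theorem 4).
- Deciding whether $E\ne\emptyset$ is NP-hard, even if $\|A^TA-I\|_2\le2/\sqrt k$. Without that restriction, it is NP-hard to distinguish $\min_{[2,3]}\varphi=0$ from $\min_{[2,3]}\varphi\ge2^n$ (Theorem 5).

The last two results rest on Theorem 3, which shows that a residual of an $\ell_p$ regression with fixed data can follow the output of an arithmetic program whose input is $p$.

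## 2. PROBLEM FORMULATION

### 2.1. Previous results

For $p=2$, the inequality $\varphi(2)<1$ is the condition of [2], called the irrepresentable condition in statistics [3]. Suppose the columns have unit Euclidean norm, and let $M=\max_{i\neq j}|a_i^Ta_j|$ be their coherence. It is shown in [2] that $2\in E$ whenever

$$k<\tfrac12(1+1/M). \tag{2}$$

Degraux, Peyré, Fadili and Jacques [4] extended the analysis under noise to $p=1$ and $p=\infty$. They also varied $p$ numerically for Gaussian dictionaries, and found that performance peaks at $p=2$ and declines on both sides. Theirs is the closest work we know of. We know of no theorem on the shape of $E$.

Exponential complexity is known along a different parameter, the regularization weight, for support vector machines [5] and for the Lasso [6]. In our problem the analogue of that weight is infinitesimal, and the norm varies.

We borrow three devices. Multiplication by $(1+W)^D$ to control the signs of coefficients goes back to Poincaré and Pólya [7]. Obtaining a square from the second difference of a smooth nonlinearity is familiar for neural networks [8]. Encoding a combinatorial problem in the oscillations of one univariate polynomial follows Plaisted [9] and Perrucci and Sabia [10].

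### 2.2. Optimality conditions

Let $J_p$ be the map that replaces each entry $r_i$ of a vector by $\mathrm{sign}(r_i)|r_i|^{p-1}$. Its inverse is $J_q$.

**Lemma 1.** The vector $d^p$ is the only solution of $\bar A^Td=s$ that has the form $J_p(\bar Az)$. If $\varphi(p)>1$, then for no $\rho>0$ does (Opt$_p$) have an optimum with the signs of $x_o$.

*Proof.* The function $\|d\|_q^q/q$ is strictly convex with gradient $J_q(d)$, so the first claim is the Lagrange condition for (1).

By [1, Theorem 1], an optimum $x$ comes with a vector $d$ such that $A^Td\in\partial\|x\|_1$ and $b-Ax\in\rho\,\partial\|d\|_q$. Suppose $x$ has the signs of $x_o$. Then $\bar A^Td=s$ and $\|\bar{\bar A}^Td\|_\infty\le1$. Moreover $b-Ax$ lies in the range of $\bar A$ and is a positive multiple of $J_q(d)$. Hence $d=d^p$ and $\varphi(p)\le1$. □

The next lemma gives the continuity of $\varphi$. Put $\kappa=\|d^2\|_2\max_j\|a_j\|_2$. If $A$ has independent columns, $\kappa$ is at most $\sqrt k$ times its condition number.

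**Lemma 2.** For every compact interval $I\subset(1,\infty)$ there are constants $C,Q$, depending only on $I$, such that for all $j$ and all $p,p'\in I$,

$$|a_j^T(d^p-d^{p'})|\le Cn^3\kappa\,|p-p'|^{1/Q}.$$

*Proof.* Write $d=d^p$, $d'=d^{p'}$ and $\Delta=|1/p-1/p'|\le|p-p'|$. Optimality and the comparison of the two dual norms give

$$\|d\|_q\le R:=\|d'\|_q\le n^\Delta\|d\|_q.$$

The midpoint of $d$ and $d'$ is feasible in (1), so its $\ell_q$ norm is at least $\|d\|_q\ge R(1-\Delta\log n)$.

Let $Q$ be the maximum of 2 and of the exponents dual to those in $I$. The modulus of convexity of $\ell_q$ at $t$ is at least a constant, depending on $I$, times $t^Q$ [11]. Therefore $\|d-d'\|_q\le CR(\Delta\log n)^{1/Q}$. Finally, $R\le n\|d^2\|_q\le n^{3/2}\|d^2\|_2$ and $\|a_j\|_p\le\sqrt n\|a_j\|_2$, and Hölder's inequality concludes. □

Thus a grid of $O\big(1+(n^3\kappa/\gamma)^Q\big)$ exponents determines $\varphi$ on $I$ to within $\gamma$.

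The dictionaries constructed below have independent columns, so exact $\ell_1$ minimization recovers every signal in them. They can be made redundant by passing to $\mathrm{diag}(A,A')$ with any sufficiently wide $A'$. This pads $d^p$ with zeros and leaves $\varphi$ unchanged.

## 3. THE SETS THAT OCCUR

We use the following case of Khovanskii's theorem [12]; see [13] for explicit constants. A subset of $\mathbb R^N$ defined by equations of degree at most two in $y_1,\dots,y_N,e^{y_1},\dots,e^{y_N}$ has at most $2^{O(N^2)}$ connected components.

**Theorem 1.** The set $E$ is a union of at most $m\,2^{O(n^2)}$ open intervals.

*Proof.* Let $Z$ be the set of exponents at which $|a_j^Td^p|=1$ for some $j$ outside the support. Fix such a $j$, a sign $\pm$, and $\sigma\in\{-1,0,1\}^n$. Write $d_i$ for $\sigma_ie^{\zeta_i}$ and consider, in the unknowns $\theta,z,\xi,\zeta$, the system

$$(\bar Az)_i=\sigma_ie^{\xi_i},\qquad \zeta_i=e^\theta\xi_i\quad(1\le i\le n),\qquad \bar A^Td=s,\qquad a_j^Td=\pm1.$$

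It has at most $3n+1$ unknowns. By Lemma 1, $Z$ is the union of the images of these solution sets under $p=1+e^\theta$. So $Z$ is a union of at most $2m3^n2^{O(n^2)}$ connected sets.

Outside $Z$, the continuous function $\varphi-1$ does not vanish. The open set $E$ is disjoint from $Z$, and is therefore a union of components of its complement. □

There is no other restriction on $E$. Even under (2), the only additional one is $2\in E$. The following theorem shows this, with wide margins away from the endpoints.

**Theorem 2.** Let $U\subset(1,\infty)$ be a finite union of open intervals. Let $K\subset(1,\infty)$ be a compact set containing no boundary point of $U$, and let $0<\epsilon<1/2$. For some $n$ there is an $(n,2)$-dictionary with independent columns such that, for $x_o=[1\ 0]^T$,

$$E=U,\qquad \varphi<\epsilon\ \text{ on }K\cap U,\qquad \varphi>2-\epsilon\ \text{ on }K\setminus U.$$

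If $2\in U$, the columns can also be taken of unit norm with $M<\epsilon$.

*Proof.* Put $W=2^{p-1}$. Choose a polynomial $\Pi(W)=\sum_l\Pi_lW^l$ that is positive for $p\in U$, zero at the boundary points of $U$ in $(1,\infty)$, and negative for all other $p>1$. Simple and double roots suffice for this. For an integer $D$ and a number $\Lambda>0$, write

$$\Pi(W)(1+W)^D=\sum_i\pi_iW^i,\qquad n_i=\lfloor\Lambda|\pi_i|2^{-i}\rfloor+1,$$

where $0\le i\le D+\deg\Pi$.

For each $i$ take $n_i$ rows, on which the first column $c$ equals $2^i$ and the second column $a$ equals $2^i-\Lambda\pi_i/n_i$. Entrywise, $0<a<2c$. Lemma 1 gives $d^p=J_p(c)/\|c\|_p^p$, so

$$\varphi(p)=a^Td^p=1-\frac{\Lambda\,\Pi(W)(1+W)^D}{\sum_in_i2^iW^i}. \tag{3}$$

Hence $E=U$ for every $D$ and $\Lambda$.

To obtain the margins, let $\beta_i=\binom DiW^i(1+W)^{-D}$, taken as zero for $i\notin[0,D]$. Then

$$\pi_iW^i(1+W)^{-D}=\sum_l\Pi_lW^l\beta_{i-l}.$$

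By unimodality, $\sum_i|\beta_i-\beta_{i-1}|=2\max_i\beta_i$, which tends to zero uniformly on $K$ as $D\to\infty$. It follows that, uniformly on $K$,

$$(1+W)^{-D}\sum_i|\pi_i|W^i\longrightarrow|\Pi(W)|.$$

For fixed $D$, we also have $n_i2^i/\Lambda\to|\pi_i|$ as $\Lambda\to\infty$. Taking first $D$ and then $\Lambda$ large makes the fraction in (3) uniformly close to $\mathrm{sign}\,\Pi(W)$ on $K$. This gives the margins.

Append a row in which $c$ is zero and $a$ is positive. This makes the columns independent and does not change $\varphi$.

If $2\in U$, include 2 in $K$. Before the last row is appended,

$$\|a\|_2^2\le2a^Tc=2\varphi(2)\|c\|_2^2<\|c\|_2^2.$$

The new entry can thus be chosen to equalize the two norms. After a common rescaling the columns have unit norm, and $M=\varphi(2)<\epsilon$. □

## 4. COMPUTING WITH THE EXPONENT

### 4.1. Programs and regressions

From now on $\tau=p-2$. A *program of length $L$* is an array of numbers $\lambda_{ij}$, $0\le j<i\le L+1$. It defines polynomials in $p$ by

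$$u_i=\lambda_{i0}+\tau\sum_{j=1}^{i-1}\lambda_{ij}u_j^2,\qquad 1\le i\le L+1,$$

and its *output* is $f=u_{L+1}$. It has *height at most* $H\ge1$ on $I$ if, for every $i$, $\sum_j|\lambda_{ij}|\le H$ and $|u_i|\le H$ on $I$.

In other words, affine combinations are free and the operation $u\mapsto\tau u^2$ costs one step. Multiplication by $\tau$ costs two steps, because

$$\tau u=\tfrac14\big(\tau(u+1)^2-\tau(u-1)^2\big). \tag{4}$$

Every polynomial is therefore the output of some program.

Given a vector $c$ and a matrix $B$, we write $r^p$ for the residual $c+Bw$ at the minimum of $\|c+Bw\|_p$.

**Theorem 3.** Let $I\subset(1,\infty)$ be a compact interval and let $0<\delta\le1$. Let $f$ be the output of a program of length $L\ge1$ and height at most $H$ on $I$. There are a $(3L+1,L+1)$-matrix $[c\ B]$ with independent columns and a number $0<\vartheta<1$ such that, for all $p\in I$,

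$$\|r^p\|_\infty\le1,\qquad |r^p_{3L+1}/\vartheta-f(p)|\le\delta.$$

For fixed $I$ and rational $\lambda_{ij},H,\delta$, rational $c,B,\vartheta$ can be computed in polynomial time.

*Proof.* Implied constants depend only on $I$. Let $\eta>0$ be small, to be fixed below, and let $\varepsilon=\eta^4$. For $w\in\mathbb R^L$ define the affine functions

$$v_i=\lambda_{i0}+\sum_{j=1}^{i-1}\lambda_{ij}w_j,\qquad \xi_i=\eta v_i\quad(i\le L+1),\qquad y_i=\eta^2w_i/6\quad(i\le L).$$

The entries of $c+Bw$ are the $L$ triples

$$\varepsilon^i(1+\xi_i-y_i),\qquad \varepsilon^i(1-\xi_i-y_i),\qquad \varepsilon^i(1+2y_i), \tag{5}$$

followed by $\varepsilon^{L+1}\xi_{L+1}$. We set $\vartheta=\varepsilon^{L+1}\eta$.

The third entries of the triples determine $w$, so $B$ is injective. Each triple sums to $3\varepsilon^i\neq0$, so $c$ is not in the range of $B$.

Fix $p\in I$ and put $e_i=w_i-\tau v_i^2$ for $i\le L$. If all the $e_i$ vanished, the $v_i$ would equal the $u_i$. We show that they nearly vanish at the optimum. Let

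$$T=\max(1,\max_I|\tau|),\qquad G=4TH^2,\qquad \omega=\delta G^{-L-1},$$

and let $\Omega$ be the set of $w$ with $|e_i|\le\omega$ for all $i$. The map $w\mapsto e$ is triangular with a polynomial inverse, so $\Omega$ is homeomorphic to a cube.

*On $\Omega$ the program is executed accurately.* We claim that $|v_i-u_i|\le\omega G^i$. This is clear for $i=1$. If it holds for $j<i$, then $|v_j|\le2H$ and

$$|w_j-\tau u_j^2|\le\omega+3TH\,\omega G^j\le4TH\,\omega G^{i-1}.$$

Summing against $|\lambda_{ij}|$ proves the claim for $i$. In particular, on $\Omega$,

$$|v_{L+1}-f(p)|\le\delta,\qquad \xi_i=O(\eta H),\qquad y_i=O(\eta^2H^2).$$

We take $\eta H$ small enough that $\varepsilon\le1/2$ and that all $|\xi_i|$ and $|y_i|$ are at most $1/8$ on $\Omega$. All entries of $c+Bw$ are then at most 1 in modulus.

*The optimum lies in $\Omega$.* Let $F(w)=\|c+Bw\|_p^p/p$ and $t=p-1$. The $i$-th triple contributes to $\partial F/\partial w_i$ the amount

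$$\frac{\varepsilon^{ip}\eta^2}{6}\Big[2(1+2y_i)^t-(1+\xi_i-y_i)^t-(1-\xi_i-y_i)^t\Big].$$

By Taylor's formula and the identity $t-1=\tau$, the bracket equals

$$6ty_i-t\tau\xi_i^2+O(\eta^3H^3)=t\eta^2e_i+O(\eta^3H^3).$$

Earlier triples do not involve $w_i$. The later triples and the last row contribute

$$O\Big(\eta H\sum_{l>i}\varepsilon^{lp}\Big)=O(\varepsilon^{ip}\eta^5H).$$

Consequently, on $\Omega$,

$$\frac{\partial F}{\partial w_i}=\frac t6\,\varepsilon^{ip}\eta^4\big(e_i+O(\eta H^3)\big).$$

Choose $\eta=\omega/(CH^3)$ with a large integer $C$ depending only on $I$. Then $\partial F/\partial w_i$ is positive on the face $e_i=\omega$ and negative on the face $e_i=-\omega$.

The Poincaré–Miranda theorem [14] says that a continuous map on a cube with these boundary signs has a zero. Hence $\nabla F$ vanishes at a point of $\Omega$. Since $F$ is strictly convex, this point is its minimizer, and the two estimates follow.

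The choice of $\eta$ does not depend on $p$. With $T$ rounded up to an integer, $\eta$ is rational and of polynomial bit length, and so are the coefficients in (5). □

### 4.2. From regressions to dictionaries

**Lemma 3.** Let $[c\ B]$ be an $(N,k)$-matrix with independent columns, $k\ge2$. Let $\alpha_1,\dots,\alpha_h\in\mathbb R^N$ with $h\in\{1,2\}$, and let $x_o$ consist of $k$ ones followed by $h$ zeros.

(a) For every $\epsilon>0$ there is an $(N+h,k+h)$-dictionary with independent unit columns and $M\le1/k+\epsilon$ such that, for all $1<p<\infty$,

$$\mathrm{sign}(\varphi(p)-1)=\mathrm{sign}\max_j\alpha_j^TJ_p(r^p). \tag{6}$$

For rational data and $k\ge4$, a rational dictionary satisfying (6) and $\|A^TA-I\|_2\le2/\sqrt k$ can be computed in polynomial time.

(b) For $h=1$ and any $\Lambda>0$ there is an unnormalized $(N+1,k+1)$-dictionary with independent columns for which

$$a_{k+1}^Td^p=\Lambda\,\alpha_1^TJ_p(r^p)/\|r^p\|_p^p.$$

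*Proof.* Optimality of the regression gives $B^TJ_p(r^p)=0$, and hence $c^TJ_p(r^p)=\|r^p\|_p^p$. Let $a_1,\dots,a_k$ be any basis of the range of $[c\ B]$ that lies in $\sigma c+\mathrm{range}(B)$, for one number $\sigma>0$. Pad it with $h$ zero rows. Lemma 1 then gives

$$d^p=J_p(r^p)/(\sigma\|r^p\|_p^p),$$

padded with zeros.

For (b), take the basis $c,\ c+B_1,\dots,c+B_{k-1}$, where the $B_i$ are the columns of $B$. The last column is $\Lambda\alpha_1$ with a 1 in the new row.

For (a), apply Gram–Schmidt to $B_1,\dots,B_{k-1},c$. Multiply the resulting orthonormal basis by an orthogonal matrix whose last row is constant, equal to $1/\sqrt k$. This yields an orthonormal basis $a_1,\dots,a_k$ of the required kind.

Its mean $\hat a$ satisfies $\hat a^Td^p=1$ and $\hat a^Ta_i=\|\hat a\|_2^2=1/k$. Let $a_{k+j}$ be $\hat a+\gamma\alpha_j$, completed to unit norm by a positive entry in row $N+j$. This is possible for small $\gamma>0$, and

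$$a_{k+j}^Td^p=1+\gamma\alpha_j^Td^p.$$

For every $p$ we have $\|d^p\|_\infty\le\|d^p\|_q\le\|d^2\|_1\le\sqrt{Nk}$. So if $\gamma\max_j\|\alpha_j\|_1<1/(2\sqrt{Nk})$, these inner products are positive and (6) holds.

As $\gamma\to0$, the coherence tends to $1/k$, and $\|A^TA-I\|_2$ tends to at most $\sqrt{2/k}+1/k$. For $k\ge4$ this is below $1.92/\sqrt k$.

In the rational case, perform Gram–Schmidt exactly, without normalizing. Then approximate the coefficients of the $a_i$ in this orthogonal basis, using the same approximation of $\sigma$ for all $i$. Approximate the entries in the new rows as well. Polynomially many bits, for these numbers and for $\gamma$, keep $\|A^TA-I\|_2\le2/\sqrt k$ and $\|d^2\|_2\le2\sqrt k$. The formula for $d^p$ remains exact, and so does (6). □

### 4.3. The number of intervals

Consider the recursion

$$g_0=1,\qquad g_{i+1}=4g_i-4\tau g_i^2.$$

The products $\tau g_i$ are the iterates of the logistic map $x\mapsto4x(1-x)$ started at $\tau$. For $2\le p\le3$, writing $\tau=\sin^2\theta$ with $0\le\theta\le\pi/2$, we get

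$$\tau g_i=\sin^2(2^i\theta),\qquad 0\le g_i\le4^i. \tag{7}$$

Also $g_i=4^i-\tau\sum_{j<i}4^{i-j}g_j^2$. So $g_L$ is computed in $L$ steps with height $O(4^L)$ on $[2,3]$.

**Theorem 4.** For every $k\ge2$ and $\epsilon>0$ there are a $(3k-1,k+1)$-dictionary with independent unit columns and $M\le1/k+\epsilon$, and a $k$-sparse signal, for which $E\cap(2,3)$ has at least $2^{k-2}$ components. Between consecutive ones among $2^{k-2}$ of them, $\varphi$ exceeds 1.

Without the normalization and the bound on $M$, one can instead make $\varphi$ vanish at $2^{k-1}-1$ exponents and exceed any prescribed number between each two consecutive ones.

*Proof.* Put $L=k-1$ and $f=\frac12-g_L$. Consider the angles $\theta=l\pi/2^{L+1}$ for $1\le l\le2^L$. By (7), $f\le-\frac12$ when $l$ is odd and $f=\frac12$ when $l$ is even.

Apply Theorem 3 with $I=[2,3]$ and $\delta=\frac14$. The last residual then alternates in sign at these $2^L$ exponents. Let $\alpha_1$ be the last coordinate vector. Lemma 3(a) gives the first claim. Lemma 3(b), with $\Lambda$ large, gives the second, since $a_{k+1}^Td^p$ is continuous in $p$. □

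The coherence in Theorem 4 is within a factor of about two of the range (2).

### 4.4. The choice of the exponent

**Theorem 5.** The input is a rational dictionary with independent columns and a $k$-sparse vector $x_o\in\{0,1\}^m$.

(a) Even when $\|A^TA-I\|_2\le2/\sqrt k$, it is NP-hard to decide whether $E\neq\emptyset$, and coNP-hard to decide whether $[2,3]\subset E$.

(b) Without this restriction, it is NP-hard to distinguish $\min_{[2,3]}\varphi=0$ from $\min_{[2,3]}\varphi\ge2^n$.

*Proof.* We reduce from MAX-CUT [15]. We are given a graph with vertices $1,\dots,\nu$ and edge set $\Gamma$, and an integer $1\le K\le|\Gamma|$. The question is whether some cut has at least $K$ edges.

Let $\ell$ be the least integer with $4^\ell\ge160|\Gamma|$, and put

$$X_i=\tau g_{i\ell},\qquad \Phi=\sum_{\{i,j\}\in\Gamma}(X_i-X_j)^2,\qquad f=K-\tfrac12-\Phi.$$

We have $\Phi=\tau\sum_{\{i,j\}\in\Gamma}\tau(g_{i\ell}-g_{j\ell})^2$. By (4), $f$ is the output of a program of length $L=\nu\ell+|\Gamma|+2\ge3$. By (7), its height on $[2,3]$ has polynomial bit length.

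Suppose first that no cut has $K$ edges. For $p\in[2,3]$ the point $(X_i)$ lies in $[0,1]^\nu$. A convex function on this cube is maximal at a vertex, so $\Phi\le K-1$. Thus $f\ge\frac12$ on $[2,3]$.

Suppose now that $b_1,\dots,b_\nu\in\{0,1\}$ define a cut with at least $K$ edges. Take

$$\theta=\frac\pi2\Big(\sum_{i=1}^\nu b_i2^{-i\ell}+2^{-(\nu+1)\ell}\Big)\in(0,\pi/2).$$

Modulo $\pi$, the angle $2^{i\ell}\theta$ is within $\pi2^{-\ell}$ of $b_i\pi/2$. By (7), $|X_i-b_i|\le10\cdot4^{-\ell}$. Each cut edge therefore contributes at least $1-40\cdot4^{-\ell}$ to $\Phi$, and $f\le-\frac14$ at an exponent in $(2,3)$.

Apply Theorem 3 to $f$ with $I=[2,3]$ and $\delta=\frac18$, and let $\alpha_1$ select row $3L+1$.

For the first claim of (a), append three rows on which $B=0$ and $c=(1,2,4)^T$. They do not affect the optimal $w$. Let $\alpha_2$ be $(8,-6,1)^T$ on these rows and zero elsewhere. With $W=2^{p-1}$,

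$$\alpha_2^TJ_p(r^p)=(W-2)(W-4),$$

which is negative on $(2,3)$ and positive outside $[2,3]$. In the dictionary of Lemma 3(a), $\varphi<1$ somewhere if the cut exists, and $\varphi>1$ on all of $(1,\infty)$ if it does not.

For the second claim of (a), use $-\alpha_1$ alone. Then $\varphi<1$ throughout $[2,3]$ if there is no such cut, and $\varphi>1$ somewhere in $[2,3]$ otherwise.

For (b), use Lemma 3(b) with $\alpha_1$. If the cut exists, $a_{k+1}^Td^p$ changes sign on $[2,3]$, because $f(2)=K-\frac12$. So $\varphi$ has a zero. If it does not exist, then $r^p_{3L+1}\ge3\vartheta/8$ and $\|r^p\|_p^p\le3L+1$, so that

$$\varphi(p)\ge\Lambda(3\vartheta/8)^2/(3L+1)\quad\text{on }[2,3].$$

A number $\Lambda$ of polynomial bit length makes this at least $2^n$. □

The deciding inequalities in this proof are strict. By Lemma 1, the hardness therefore applies to recovery by (Opt$_p$) itself, and not only to a sufficient condition for it.

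## 5. AN ILLUSTRATIVE EXAMPLE

Three rows are enough for the criteria $p=1,2,\infty$ to agree with each other and disagree with $p=3$. Take $x_o=[1\ 0]^T$ and

$$A_-=\begin{bmatrix}4&3\\2&10\\1&-14\end{bmatrix},\qquad A_+=\begin{bmatrix}4&5\\2&-6\\1&16\end{bmatrix}.$$

With $W=2^{p-1}$, both dictionaries have $d^p=[W^2\ W\ 1]^T/(4W^2+2W+1)$, and

$$a_2^Td^p=1\pm\frac{(W-3)(W-5)}{4W^2+2W+1}\quad\text{for }A_\pm.$$

This quantity exceeds $-1$ for all $W\ge1$. The minimizer in (1) is also unique at the two extreme exponents. It is $[1\ 1\ 1]^T/7$ for $p=1$ and $[\frac14\ 0\ 0]^T$ for $p=\infty$. The values of $\varphi$ are as follows.

| | $p=1$ | $p=2$ | $p=3$ | $p=\infty$ |
|---|---|---|---|---|
| $A_-$ | $1/7$ | $6/7$ | $74/73$ | $3/4$ |
| $A_+$ | $15/7$ | $8/7$ | $72/73$ | $5/4$ |

For $A_-$ the three usual criteria succeed, while every $p$ strictly between $1+\log_23$ and $1+\log_25$ fails. For $A_+$ the three usual criteria fail, and $E$ is precisely that interval. The margins at $p=3$ are small here. Theorem 2 widens them at the price of more rows.

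## 6. CONCLUSIONS AND PERSPECTIVES

We have characterized the sets of exponents $1<p<\infty$ at which the recovery condition of [1] holds. Success at some exponents does not imply success between them. The number of changes can be exponential, and deciding whether a good exponent exists is NP-hard.

The constructions of Section 4 have either very small margins or very large $\kappa$. Lemma 2 shows that this cannot be avoided on a compact range of exponents. When $\kappa$ and the inverse of the margin are polynomial in $n$, polynomially many convex programs settle the question.

We have not determined the exact growth of the maximal number of intervals. It lies between $2^{(n-5)/3}$, along $n=3k-1$, and $m\,2^{O(n^2)}$. For $k=1$, each equation $a_j^Td^p=\pm1$ is an exponential sum with at most $n$ terms, and Descartes' rule gives $O(mn)$ intervals. We do not know whether the number is polynomial for each fixed $k\ge2$.
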